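\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assp}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Dep}{\mathrm{Dep}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{On Coarsening at Random for Paired and Clustered\\ Causal Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BES} characterized coarsening at random (CAR) for one individual with a binary baseline treatment and no time-varying covariates. We characterize CAR with time-varying treatments, time-varying covariates and multivariate right censoring. For a pair of event histories, a mechanism satisfies CAR if and only if an investigator can produce it by keeping a separate clock for each individual and redrawing a plan for treatment and follow-up at each observed event. The result holds in continuous time and requires no continuity, domination or positivity assumption. A companion characterization covers arbitrary c\`adl\`ag covariates and every cluster size, provided that clusters of three or more may be discarded at random. This proviso cannot be removed. For three individuals, an observed data law satisfying CAR can be at total variation distance arbitrarily close to one from every law that such an investigator can produce.
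\end{abstract}

\section{Introduction}

Causal analyses of survival data must account for the way in which treatment and censoring hide part of each individual's history. The standard condition under which this can be ignored in the likelihood is coarsening at random (CAR) \citep{HR,GLR}. Its definition constrains the probability of the completed observation. It does not say how a study could produce observations that meet the constraint, so it is hard to assess without a more concrete characterization.

\citet[Theorem~1]{BES} give such a characterization for a single individual with a binary baseline treatment, baseline covariates and a right-censored failure time. Their discussion asks for an extension to time-varying covariates. It also singles out multivariate right censoring, where CAR is difficult to describe and is usually replaced by the strictly stronger sequential randomization assumption \citep{LR}.

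This paper addresses the two problems together, and also lets treatment vary over time. The main result, Theorem~\ref{thm:main}, shows that for pairs the gap between CAR and sequential randomization is due entirely to the use of a common clock. Once each individual has a clock of their own, the two notions coincide. The proof is based on an explicit formula for the probability that one individual must be followed ahead of the other. For one individual we recover the theorem of \citet{BES}, extend it to time-varying covariates, and find that one of its three conditions is redundant. We then characterize CAR for clusters of any size (Theorem~\ref{thm:grid}) and show that the result for pairs fails for triples (Theorem~\ref{thm:three}). Earlier work is compared with each result after its statement.

\section{Notation: Counterfactual Histories and Coarsening Mechanisms}

Consider a cluster of $d$ individuals, each followed on $[0,\tau]$ with $\tau<\infty$. A treatment from a finite set is assigned at each of the decision times $0=\theta_1<\dots<\theta_\kappa<\tau$. A \emph{follow-up point} is a pair $z=(a,x)$, where $x\in[0,\tau]$ and $a$ lists treatments for the decision times strictly before $x$. These points form a compact tree $\T$ with root $o=(\emptyset,0)$. It has finitely many edges and branches only at decision times, and each root-to-leaf branch corresponds to one treatment regime. Write $|z|=x$ for the height of $z$, write $y\preceq z$ if $y$ lies on the segment $[o,z]$, and let $y\wedge z$ be the last point common to $[o,y]$ and $[o,z]$. On $\T^d$ the order is coordinatewise and $|z|=\sum_j|z_j|$. A set $D$ is a \emph{lower set} if $y\preceq z\in D$ implies $y\in D$.

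The full data for individual $j$ are a function $\omega_j:\T\to\mathbb R^q$. The value $\omega_j(a,x)$ holds the covariates and the failure indicator at time $x$ under the treatments $a$, and $\omega_j(o)$ holds the baseline covariates. Fix a nonempty Borel set $\mathcal W_j$ of c\`adl\`ag paths on $[0,\tau]$; it can encode, for example, that failure is absorbing. Let $\Omega_j$ be the set of all $\omega_j$ whose path along every branch lies in $\mathcal W_j$, and put $\Omega=\prod_j\Omega_j$. Thus one individual's treatment does not affect another's history. The law of $\omega=(\omega_1,\dots,\omega_d)$ is arbitrary, so any dependence within the cluster is allowed.

The coarsening variable is $Z\in\T^d$, where $Z_j=(A_j,X_j)$ gives the treatments received and the time under observation. The observed data are $Z$ and the restrictions of the $\omega_j$ to $[o,Z_j]$. These segments are closed, so a failure tied with a censoring time is observed. A \emph{mechanism} is a Borel probability kernel $G(\d z\mid\omega)$. It will usually end observation at failure, although we do not need this.

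Write $\omega_j\sim_z\omega_j'$ if the two functions agree on $[o,z]$. For $z\in\T^d$, write $\omega\sim_z\omega'$ if $\omega_j\sim_{z_j}\omega'_j$ for all $j$. A function of the full data is \emph{$z$-determined} if it is constant on the classes of $\sim_z$. The set
\[
E(\omega,\omega')=\{z\in\T^d:\omega\sim_z\omega'\}
\]
is a product of lower sets. The mechanism satisfies \emph{CAR} if
\begin{equation}\label{eq:car}
G(B\mid\omega)=G(B\mid\omega')\qquad\text{for all }\omega,\omega'\in\Omega\text{ and all Borel }B\subseteq E(\omega,\omega').
\end{equation}
This is the definition of \citet{GLR}. It is the density-free form of the definition in \citet{BES}, and is likewise imposed at all values of the full data. Decision rules below are required to be universally measurable.

\section{Coarsening at Random in Clusters}

\subsection{A characterization of CAR for individuals and pairs}

The main result concerns event history data, in the following sense.

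\begin{assp}\label{asp:event}
Every $w\in\mathcal W_j$ is a step function with finitely many jumps, and the stopped path $w(\min\{\cdot,t\})$ belongs to $\mathcal W_j$ for every $t$.
\end{assp}

Jumps are called \emph{events}. The assumption covers failure times, competing risks, recurrent events, multistate processes and covariates updated at random times. Event times and marks may have any distribution.

A \emph{plan} from $z\in\T^d$ is a continuous, coordinatewise nondecreasing curve in $\T^d$ that starts at $z$ and has an end point, possibly $z$ itself. It prescribes how the individuals' clocks advance relative to one another, which treatments are given, and where observation ends.

\begin{defn}
A \emph{sequential design} observes the baseline covariates and draws a plan from $(o,\dots,o)$. It follows this plan until some individual has an event, then draws a new plan from the current point, and continues in the same way. When the end of a plan is reached without a new event, that point is $Z$. The law of each plan may depend only on the earlier plans and on the data observed so far. The design \emph{generates} $G$ if $Z$ has law $G(\cdot\mid\omega)$ for every $\omega\in\Omega$.
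\end{defn}

For each $\omega$, only finitely many plans are drawn.

\begin{thm}\label{thm:main}
Let $d\le2$ and let Assumption~\ref{asp:event} hold. A mechanism satisfies CAR if and only if it is generated by a sequential design. The design can be chosen so that the law of each plan depends only on the current point and on the data observed so far.
\end{thm}

The proof is in Appendix~\ref{app:main}. To describe its idea, consider the probability under $G$ that individual 1 is followed beyond $y_1$ and individual 2 beyond $y_2$. Take its infimum over all histories of individual 2 that agree with the true one up to $y_2$. This is the part of the probability that does not rely on what individual 2 does later. We show that it can serve, consistently over $y_1$ and $y_2$, as the probability that both points are passed and $y_1$ is passed first.

Several lines of earlier work are close to Theorem~\ref{thm:main}. \citet{GLR} introduced randomized monotone coarsening as a sequential way to generate CAR, and showed that it does not give every CAR mechanism; see also \citet{GR} and \citet{GG}. For one individual with a baseline treatment and time-varying covariates, \citet{MLR} give sufficient conditions for CAR. \citet{RSR} study exchangeability for marked point processes on a single time scale.

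Two special cases have counterparts outside the coarsening literature. First, without a choice of treatment, a CAR mechanism for a pair is a randomized stopping point of a two-parameter filtration. Under a conditional qualitative independence hypothesis, the extreme randomized stopping points are nonrandomized \citep{DTW,Nu}, and stopping points can be reached along adapted increasing paths \citep{KS,MV,Wa}. These results hold almost surely under a fixed law, and each time axis is linearly ordered. Second, with one treatment per individual, finitely many outcomes and no censoring, Theorem~\ref{thm:main} is in substance Theorem~2 of \citet{SB} on measurements of two non-signalling systems; see also the classical case in \citet{OCB}. Theorem~\ref{thm:main} allows repeated treatment decisions together with censoring in continuous time. It also provides one design, revised finitely often, that is exact at every value of the full data and hence under every full data law.

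\subsection{Explicit conditions for one individual}

For $d=1$ the characterization can be stated in terms of coarsening probabilities, without Assumption~\ref{asp:event}. For $t<\tau$ and a list $a$ of treatments at the decision times in $[0,t]$, put
\[
K(t,a;\omega)=G(X>t,\ A\text{ begins with }a\mid\omega).
\]
The following is a consequence of the first two lemmas of Appendix~\ref{app:id}.

\begin{cor}\label{cor:one}
For $d=1$, CAR holds if and only if each $K(t,a;\omega)$ depends on $\omega$ only through the history under $a$ on $[0,t]$.
\end{cor}

Suppose that treatment is assigned only at baseline. Write $L=\omega(o)$, and let $W_a$ be the path under treatment $a$. Taking $t=0$ and then $t>0$, we see that CAR is equivalent to
\begin{enumerate}
\item[(i)] $P(A=a\mid\omega)$ depends only on $L$;
\item[(ii)] $P(X>t\mid A=a,\omega)$, where defined, depends only on $\{W_a(s):s\le t\}$.
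\end{enumerate}
Sequential CAR in the sense of \citet{GR} and \citet{BES} requires CAR separately for treatment selection and for the subsequent censoring of $(A,W_A)$. Applying the corollary to each stage shows that it is equivalent to (i) together with
\begin{enumerate}
\item[(ii$'$)] $P(X>t\mid A=a,W_a)$, where defined, depends only on $\{W_a(s):s\le t\}$.
\end{enumerate}

Now take $W_a(t)=(L,I\{T_a^*\le t\})$ and $X=\min(T_A^*,C_A^*)$, after rescaling time to $(0,\tau)$. The probability in (ii) equals $I\{T_a^*>t\}P(C_a^*>t\mid A=a,L,T_0^*,T_1^*)$. Thus (i) and (ii) are the first two CAR conditions in \citet[Theorem~1]{BES}, and (i) and (ii$'$) are their conditions for sequential CAR. Their third CAR condition therefore follows from the other two, and CAR implies sequential CAR in their setting. Corollary~\ref{cor:one} is close to familiar results: see \citet{RR} for censoring alone and \citet{RRS} for treatment in discrete time.

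\begin{remark}
For pairs, CAR no longer implies two-stage sequential CAR. Let $\tau>1$, assign treatment only at baseline, and let $T$ be the failure time of individual 1 under treatment 0. With probability $1/2$, give individual 1 treatment 0, follow that individual completely, and then follow individual 2 completely under treatment $I\{T>1\}$. Otherwise give both treatment 0 and censor both at $1/2$. This is a sequential design, so CAR holds. Suppose that $A=(0,0)$ and both failure times exceed $1/2$. The conditional probability of censoring at $1/2$ is then $1/2$ if $T\le1$ and $1$ if $T>1$. Hence the censoring stage violates CAR.
\end{remark}

\subsection{General covariate paths and larger clusters}

We now drop Assumption~\ref{asp:event}. A \emph{grid} is a finite set of times containing $\tau$ and the decision times. Let $\G$ be the finite tree of points of $\T$ whose heights lie in the grid. For $u\in\G$, write $\ch(u)$ for its children and, if $u\ne o$, write $u^-$ for its parent. The cells $B_o=\{o\}$ and $B_u=(u^-,u]$ partition $\T$. For $u\in\G^d$, put $B_u=\prod_jB_{u_j}$.

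\begin{defn}
A \emph{protocol} on a grid starts at $(o,\dots,o)\in\G^d$. At each step it either moves one individual to a child position and reads the new segment of that individual's history, or stops. On stopping at $u$, it either reports a value $Z\in B_u$ or discards the cluster. Each decision may be randomized, and may depend only on the baseline data, the segments already read and earlier random draws. The protocol \emph{generates $G$ with retention $p$} if it reports a value in $B$ with probability $p\,G(B\mid\omega)$, for all Borel $B$ and all $\omega$.
\end{defn}

\begin{thm}\label{thm:grid}
For any $d$ and any mechanism $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ satisfies CAR.
\item[(b)] On every grid, some protocol generates $G$ with retention $|\G|^{-\max(d-2,0)}$.
\item[(c)] On every grid, some protocol generates $G$ with positive retention.
\end{enumerate}
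In particular, no cluster needs to be discarded when $d\le2$.
\end{thm}

The proof is in Appendix~\ref{app:grid}. The idea of generating CAR by rejection is due to \citet{GH}, and \citet[Theorem~4]{SB} use post-selection similarly. The substance of Theorem~\ref{thm:grid} is the retention probability in (b).

\subsection{Sharpness of the restriction to pairs}

Examples with three components that admit no exact sequential representation are known \citep{GR,SB}. With time-varying covariates, even an approximate representation of the observed data law can be impossible.

\begin{thm}\label{thm:three}
Let $d\ge3$ and $m\ge1$, and put $h=\lceil d/2\rceil$ and $\epsilon=d\binom dh m^{1-h}$. There are a model satisfying Assumption~\ref{asp:event}, with one treatment level and $\tau=m$, a CAR mechanism $G$ and a full data law $P$ with the following properties.
\begin{enumerate}
\item[(a)] Every protocol that generates $G$ on the grid $\{0,1,\dots,m\}$ has retention at most $\epsilon$.
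\item[(b)] The observed data law under $(P,G)$ is at total variation distance at least $1-\sqrt\epsilon$ from the observed data law under any sequential design and any law on $\Omega$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:three}. For triples with one treatment level and a grid of $m$ intervals, Theorems~\ref{thm:grid} and~\ref{thm:three} place the best guaranteed retention between $1/(m+1)$ and $9/m$.

\section{Bivariate Censoring in Practice}

Consider two failure times with baseline covariates $L$, no choice of treatment and no time-varying covariates. Observation of each individual ends at failure, at censoring or at $\tau$. The only events are failures, and after a failure only one clock can advance. Theorem~\ref{thm:main} therefore takes the following form.

\begin{cor}\label{cor:biv}
A bivariate right-censoring mechanism satisfies CAR if and only if it can be generated as follows.
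\begin{enumerate}
\item Draw a continuous nondecreasing curve from the origin in $[0,\tau]^2$, from a law depending only on $L$. Advance the two clocks along it until a failure occurs. If the curve ends without a failure, censor both individuals at its end point.
\item If exactly one individual has failed, draw a censoring time for the other that is no earlier than that individual's current clock reading. Its law depends only on $L$, on who failed and on the two clock readings.
\end{enumerate}
\end{cor}

The laws in the two steps can be chosen freely, with no compatibility condition between them. The corollary thus gives a way to specify or simulate every bivariate CAR mechanism, including those with atoms or a common censoring time.

The usual sequential randomization assumption keeps the clocks of all individuals under observation equal. Other curves arise when study time differs from calendar time, for instance when the second eye of a patient is enrolled after the first. By Theorem~\ref{thm:main}, admitting these curves gives exactly the CAR model, also in the presence of treatments and event histories. Identified sets and efficiency bounds are consequently the same under the two assumptions. The curve need not be observed, and we do not claim that its law is unique.

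\section{Discussion}

For one or two event histories, CAR says precisely that the data could have come from a sequential design with separate clocks. For three or more it is a much weaker assumption.

Two questions remain. We have allowed events and censoring at arbitrary times, but only finitely many treatment levels and fixed decision times. Treatment that can change at any time, as in \citet{RSR}, leads to a tree with uncountably many branches, and our compactness argument does not cover it. Also, for $d\ge4$ and one treatment level, our bounds on the best guaranteed retention have orders $m^{-(d-2)}$ and $m^{-(\lceil d/2\rceil-1)}$. We do not know the correct order.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Two Identities on a Grid}\label{app:id}

\subsection{Preliminaries}

For a grid and $u\in\G^d$, put $\pi(u;\omega)=G(B_u\mid\omega)$. For $u\in\G$, put $\T_u=\bigcup_{w\succeq u}B_w$.

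\begin{lem}\label{lem:cells}
CAR holds if and only if, on every grid, each $\pi(u;\cdot)$ is $u$-determined. In that case the restriction of $G(\cdot\mid\omega)$ to $B_u$ is also $u$-determined.
\end{lem}

\begin{proof}
If $\omega\sim_u\omega'$, then $B_u\subseteq E(\omega,\omega')$. This gives necessity and the last statement.

For sufficiency, write $E(\omega,\omega')=\prod_jE_j$. Consider the subsets of $E_j$ that are empty, equal to $\{o\}$, or a segment $(y,y']$ within one edge. They form a $\pi$-system that generates the Borel sets of $E_j$, and $E_j$ is a countable disjoint union of them. On a suitable grid, a product of such sets is a finite disjoint union of cells $B_u$ with $u\in E(\omega,\omega')$. The measures $G(\cdot\mid\omega)$ and $G(\cdot\mid\omega')$ therefore agree on these products, and hence on $E(\omega,\omega')$.
\end{proof}

\begin{lem}\label{lem:splice}
Fix a grid, an individual $j$ and $u\in\G\setminus\{o\}$.
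\begin{enumerate}
\item[(a)] If $\eta,\eta'\in\Omega_j$ and $\eta\sim_{u^-}\eta'$, there is $\eta''\in\Omega_j$ with $\eta''\sim_w\eta'$ for all $w\succeq u$ and $\eta''\sim_w\eta$ for all other $w\in\G$.
\item[(b)] For each $w\in\G$ let $k(w;\cdot)$ be a real $w$-determined function on $\Omega_j$. If $\sum_wk(w;\cdot)$ is constant, then $\sum_{w\succeq u}k(w;\cdot)$ is $u^-$-determined.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eta''$ equal $\eta'$ on $\T_u$ and $\eta$ elsewhere. It coincides with $\eta'$ on every branch through $u$. Every other branch misses $\T_u$, so there it coincides with $\eta$. If $w\not\succeq u$, then $[o,w]$ also misses $\T_u$. This proves (a). Part (b) follows from
\[
0=\sum_w\{k(w;\eta'')-k(w;\eta)\}=\sum_{w\succeq u}\{k(w;\eta')-k(w;\eta)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
As the grid and $u\ne o$ vary, the functions $S(u)=\sum_{w\succeq u}\pi(w)$ are exactly the functions $K(t,a;\cdot)$, with $t=|u^-|$ and $a$ the treatment list of $u$. The stated condition says that each $S(u)$ is $u^-$-determined. It follows from CAR by Lemmas~\ref{lem:cells} and~\ref{lem:splice}(b). Conversely, with $S(o)=1$, it makes $\pi(u)=S(u)-\sum_{w\in\ch(u)}S(w)$ a $u$-determined function, and Lemma~\ref{lem:cells} applies.
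\end{proof}

\subsection{The identities}

Let $d=2$, assume CAR and fix a grid. For $u,v\in\G$, define the following functions of $\omega$:
\[
\rho(u,v)=\sum_{u'\succeq u}\pi(u',v),\qquad
J(u,v)=\sum_{v'\succeq v}\rho(u,v')=G(\T_u\times\T_v\mid\omega).
\]
For a bounded function $F$ on $\Omega$, put
\[
(I_vF)(\omega_1,\omega_2)=\inf\{F(\omega_1,\eta):\eta\in\Omega_2,\ \eta\sim_v\omega_2\}.
\]
We use the convention $I_{o^-}F=0$. If $F$ is Borel, then $I_vF$ is lower semianalytic, and therefore universally measurable \citep[Proposition~7.47]{BS}.

\begin{lem}\label{lem:id}
For all $u,v\in\G$,
\begin{equation}\label{eq:inf}
I_vJ(u,v)=\rho(u,v)+\sum_{b\in\ch(v)}I_vJ(u,b).
\end{equation}
Moreover, if $u\ne o$ and $\omega_1\sim_{u^-}\omega_1'$, then
\begin{equation}\label{eq:shift}
J(u,v;\omega_1',\omega_2)=J(u,v;\omega_1,\omega_2)+\delta_{u,v}(\omega_2),
\end{equation}
where $\delta_{u,o}=0$ and $\delta_{u,v}$ is $v^-$-determined for $v\ne o$.
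\end{lem}

\begin{proof}
We have $J(u,v)=\rho(u,v)+\sum_{b\in\ch(v)}J(u,b)$, and $\rho(u,v)$ is $v$-determined as a function of $\omega_2$. This gives ``$\ge$'' in \eqref{eq:inf}. For the reverse inequality, choose for each child $b$ some $\eta_b\sim_v\omega_2$ that nearly minimizes $J(u,b;\omega_1,\cdot)$. Applying Lemma~\ref{lem:splice}(a) once for each child gives a single $\eta\sim_v\omega_2$ with $\eta\sim_w\eta_b$ whenever $w\succeq b$. Then $J(u,b;\omega_1,\eta)=J(u,b;\omega_1,\eta_b)$ for every $b$, and \eqref{eq:inf} follows.

For \eqref{eq:shift}, first fix $\omega_2$ and apply Lemma~\ref{lem:splice}(b) to individual 1, with $k(w)=\sum_v\pi(w,v)$. This gives $\delta_{u,o}=0$. Next put
\[
k(v;\omega_2)=\rho(u,v;\omega_1',\omega_2)-\rho(u,v;\omega_1,\omega_2).
\]
This function is $v$-determined, and $\sum_vk(v;\cdot)=\delta_{u,o}=0$. Lemma~\ref{lem:splice}(b) for individual 2 shows that $\delta_{u,v}=\sum_{v'\succeq v}k(v';\cdot)$ is $v^-$-determined.
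\end{proof}

\section{Protocols: Proof of Theorem~\ref{thm:grid}}\label{app:grid}

Clearly (b) implies (c). The probability that a protocol stops at $u$ and reports a value is $u$-determined, since all data read on the way lie on the segments $[o,u_j]$. Under (c) this probability is $p\,\pi(u;\omega)$, so Lemma~\ref{lem:cells} gives (a). It remains to derive (b) from (a).

\subsection{Pairs}

Let $d=2$. The case $d=1$ follows by adding a second individual with a constant history and $Z_2=o$. Define
\begin{align*}
f(u,v)&=I_vJ(u,v)-I_{v^-}J(u,v),\\
g(u,v)&=I_{v^-}J(u,v)-\sum_{a\in\ch(u)}I_{v^-}J(a,v).
\end{align*}
These will be the probabilities of arriving at $(u,v)$ from $(u^-,v)$ and from $(u,v^-)$, respectively.

\emph{Signs and boundary values.} We have $f\ge0$ because $J\ge0$ and $I_v$ takes the infimum over a smaller set than $I_{v^-}$. We have $g\ge0$ because $J(u,v)\ge\sum_aJ(a,v)$ and infima are superadditive. Also $g(u,o)=0$ and $f(o,o)=1$. For $v\ne o$, Lemma~\ref{lem:splice}(b) shows that $J(o,v)$ is $v^-$-determined in $\omega_2$, so $f(o,v)=0$.

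\emph{Dependence on the data.} We claim that $f(u,v)$ is $(u^-,v)$-determined for $u\ne o$, and that $g(u,v)$ is $(u,v^-)$-determined for $v\ne o$. The dependence on $\omega_2$ is clear from the definitions.

Let $\omega_1'\sim_{u^-}\omega_1$. By \eqref{eq:shift}, replacing $\omega_1$ by $\omega_1'$ adds $\delta_{u,v}(\omega_2)$ to both terms of $f(u,v)$, because $\delta_{u,v}$ is constant on the sets over which the infima are taken. So $f(u,v)$ is unchanged.

Now let $\omega_1'\sim_u\omega_1$. For each $a\in\ch(u)$, the replacement adds the $v^-$-determined function $\delta_{a,v}$ to $J(a,v)$. It leaves $J(u,v)-\sum_aJ(a,v)=\sum_{v'\succeq v}\pi(u,v')$ unchanged, and so adds $\sum_a\delta_{a,v}$ to $J(u,v)$. These changes cancel in $g(u,v)$.

\emph{Conservation.} Let $a$ range over $\ch(u)$ and $b$ over $\ch(v)$. Subtract from \eqref{eq:inf} the same identity at each $(a,v)$. Since $\rho(u,v)-\sum_a\rho(a,v)=\pi(u,v)$, we get
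\[
I_vJ(u,v)-\sum_aI_vJ(a,v)=\pi(u,v)+\sum_bg(u,b).
\]
Adding $\sum_af(a,v)$ to both sides gives
\begin{equation}\label{eq:flow}
V(u,v):=f(u,v)+g(u,v)=\pi(u,v)+\sum_af(a,v)+\sum_bg(u,b).
\end{equation}

\emph{The protocol.} Every term on the right of \eqref{eq:flow} is nonnegative and $(u,v)$-determined. At $(u,v)$, let the protocol stop, move to $(a,v)$ or move to $(u,b)$ with respective probabilities
\[
\frac{\pi(u,v)}{V(u,v)},\qquad \frac{f(a,v)}{V(u,v)},\qquad \frac{g(u,b)}{V(u,v)}.
\]
If $V(u,v)=0$, let it stop. By induction from $V(o,o)=1$, it visits $(u,v)$ with probability $V(u,v)$, and its moves have probabilities $f$ and $g$. It therefore stops at $(u,v)$ with probability $\pi(u,v)$. It then draws $Z$ from $G(\cdot\mid\omega)$ conditioned on $B_{(u,v)}$, which is allowed by Lemma~\ref{lem:cells}. This generates $G$ with retention one.

We record one more property of this protocol. For $u,v\ne o$, summing \eqref{eq:inf} over $v'\succeq v$ gives $\sum_{v'\succeq v}f(u,v')=J(u,v)-I_{v^-}J(u,v)$. The left side is the probability that both $u$ and $v$ are reached, with $v$ first. Hence
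\begin{equation}\label{eq:order}
P(\text{individual 1 reaches $u$, and individual 2 later reaches $v$}\mid\omega)=I_{v^-}J(u,v).
\end{equation}

\subsection{Larger clusters}

Let $d\ge3$. Draw $w$ uniformly from $\G^{d-2}$ and move individuals $3,\dots,d$ to $w$. Using only the data just read, select $\tilde\omega\sim_w(\omega_3,\dots,\omega_d)$. A universally measurable selection exists by the Jankov--von Neumann theorem \citep[Proposition~7.49]{BS}.

For fixed $\tilde\omega$, the law of $(Z_1,Z_2)$ under $G(\cdot\mid\omega_1,\omega_2,\tilde\omega)$ is a CAR mechanism for a pair. Run its protocol. It stops at $(u,v)$ with probability
\[
\tilde\pi(u,v)=\sum_{w'}\pi(u,v,w';\omega_1,\omega_2,\tilde\omega)\ \ge\ \pi(u,v,w;\omega).
\]
Retain the cluster with probability $\pi(u,v,w;\omega)/\tilde\pi(u,v)$, and then draw $Z$ from $G(\cdot\mid\omega)$ conditioned on $B_{(u,v,w)}$. This generates $G$ with retention $|\G|^{-(d-2)}$. \qed

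\section{Sequential Designs: Proof of Theorem~\ref{thm:main}}\label{app:main}

Suppose first that a sequential design generates $G$. Run it under $\omega$ and $\omega'$, using the same plans for as long as the observed data agree. If either run ends in the lower set $E(\omega,\omega')$, its whole path lies in that set, and the two runs coincide. This proves \eqref{eq:car}.

For the converse, assume CAR. As before, we may take $d=2$. We pass to a limit of the protocols for pairs separately for each $\omega$, and then combine the limits into one design.

Parametrize each plan as $\gamma:[0,2\tau]\to\T^2$ with
\[
|\gamma(r)|=\min\{\max(r,|\gamma(0)|),\,|\gamma(2\tau)|\}.
\]
Plans are then 1-Lipschitz for the sum of the tree metrics, and they form a compact space under uniform convergence. For a law $Q$ on plans from the origin, define its \emph{fluxes} $\Lambda_1^Q,\Lambda_2^Q$, which are finite measures on $\T^2$, by
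\[
\int\phi\,\d\Lambda_j^Q=\E_Q\int_0^{2\tau}\phi(\gamma(r))\,\d|\gamma_j(r)|.
\]
For continuous $\phi$ the inner integral is a continuous function of $\gamma$, so $Q\mapsto\Lambda_j^Q$ is weakly continuous. A \emph{test function} is a product $\phi(z)=\phi_1(z_1)\phi_2(z_2)$, where each $\phi_j$ is continuous on $\T$ and continuously differentiable in the height on each closed edge. By the Stone--Weierstrass theorem, test functions span a dense subspace of $C(\T^2)$.

\subsection{Passing to continuous time}

\begin{lem}\label{lem:limit}
There is a universally measurable family $(Q_\omega)_{\omega\in\Omega}$ of laws on plans from the origin such that the end point has law $G(\cdot\mid\omega)$ under $Q_\omega$, and the fluxes of $Q_\omega$ and $Q_{\omega'}$ agree on $E(\omega,\omega')$.
\end{lem}

\begin{proof}
Take nested grids with mesh tending to zero. Let $Q_\omega^n$ be the law of the path of the protocol for pairs on the $n$th grid, with each move interpolated. Its end point is a draw from $G(\cdot\mid\omega)$ rounded up to the grid.

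\emph{The fluxes converge for every $\omega$.} Fix $\omega$ and one edge of $\T$ for each individual. Let $y_1,y_2$ be points on these edges whose heights $s,t$ belong to none of the grids. Let $\Psi_n(s,t)$ be the $Q_\omega^n$-probability that individual 2 reaches $y_2$ at a moment when individual 1 has not reached $y_1$. This is nondecreasing in $s$ and nonincreasing in $t$. If $y_1\in B_u$ and $y_2\in B_v$ on the $n$th grid, then \eqref{eq:order} gives
\[
\Psi_n(s,t)=J(o,v)-I_{v^-}J(u,v).
\]
With the edges fixed, the sets $\T_u,\T_v$ and the operator $I_{v^-}$ depend only on $s_n=|u^-|$ and $t_n=|v^-|$. Thus $\Psi_n(s,t)=\Psi(s_n,t_n)$, where $\Psi$ is a function on pairs of grid times that does not depend on $n$. Any two such pairs lie in a common grid, so $\Psi$ has the same monotonicity as $\Psi_n$. Put
\[
\Psi^-(s,t)=\sup_{s'<s,\ t'>t}\Psi(s',t'),\qquad
\Psi^+(s,t)=\inf_{s'>s,\ t'<t}\Psi(s',t').
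\]
All limit points of $\Psi_n(s,t)$ lie between these two numbers, and $\Psi^+(s,t)\le\Psi^-(s+c,t-c)$ for $c>0$. Hence $\Psi^-=\Psi^+$ except at countably many points on each line of slope $-1$. It follows that $\Psi_n$ converges almost everywhere.

The probabilities of reaching $y_1$, of reaching $y_2$ and of reaching both are monotone in $n$, so they converge. Together with $\Psi_n$, they determine by subtraction the probabilities of reaching both points in either specified order. These too converge almost everywhere. For a test function, the identity $\phi_2(z_2)=\phi_2(o)+\int_{[o,z_2]}\phi_2'(y)\,\d y$ gives
\begin{align*}
\int\phi\,\d\Lambda_1^{Q^n_\omega}={}&\phi_2(o)\int_\T\phi_1(y_1)\,Q^n_\omega(y_1\text{ is reached})\,\d y_1\\
&+\int_{\T^2}\phi_1(y_1)\phi_2'(y_2)\,Q^n_\omega(\text{both are reached, $y_2$ first})\,\d y_1\d y_2,
\end{align*}
where $\d y$ is length measure. The right side converges by dominated convergence. The total masses are at most $\tau$, so $\Lambda_1^{Q_\omega^n}$ converges weakly. The same argument applies to $\Lambda_2^{Q_\omega^n}$.

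\emph{Choice of $Q_\omega$.} The laws on plans form a compact metrizable space, which we embed in $[0,1]^{\mathbb N}$. Let $Q_\omega$ be the lexicographically least cluster point of $(Q_\omega^n)_n$. This is a Borel function of the sequence, so it is universally measurable in $\omega$. Its end point has law $G(\cdot\mid\omega)$. Its fluxes are the limits just found, whichever subsequence converges to $Q_\omega$.

\emph{Agreement of the fluxes.} Put $E=E(\omega,\omega')$. The measure $\Lambda_1^{Q^n_\omega}$ is the sum, over $u\ne o$ and $v$, of $f(u,v;\omega)$ times length measure on $[u^-,u]\times\{v\}$. If this segment meets $E$, then $(u^-,v)\in E$, and so $f(u,v;\omega)=f(u,v;\omega')$. The same holds for $\Lambda_2$ and $g$. Thus the fluxes of $Q_\omega^n$ and $Q_{\omega'}^n$ agree on $E$. The set $E$ is open, since the histories are right-continuous step functions on finitely many branches. The weak limits therefore also agree on $E$.
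\end{proof}

\subsection{Exit laws}

Let $D\subseteq\T^2$ be an open lower set, possibly empty. For a plan $\gamma$ from the origin, let $\gamma^D$ be its first point outside $D$, or its end point if it stays in $D$. Let $\nu_D^Q$ be the law of $\gamma^D$ under $Q$.

\begin{lem}\label{lem:exit}
The law $\nu_D^Q$ is determined by the fluxes of $Q$ on $D$. If $D\subseteq D'$ are open lower sets, then $\nu_{D'}^Q-\nu_D^Q$ is determined by the fluxes of $Q$ on $D'\setminus D$.
\end{lem}

\begin{proof}
A plan lies in $D$ during an initial interval of its parameter. Integrating the derivative of a test function along that part of the plan and taking expectations gives
\[
\int\phi\,\d\nu_D^Q=\phi(o,o)+\sum_{j=1}^2\int_D\partial_j\phi\,\d\Lambda_j^Q.
\]
The values of $\partial_j\phi$ at points where $z_j$ is a vertex do not matter, since $\Lambda_j^Q$ gives these points no mass. Both statements follow.
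\end{proof}

\subsection{Construction of the design}

Given $\omega$, let $\mathcal E_j$ be the finite set consisting of $o$ and the jump points of $\omega_j$ in $\T$. For $e\in\mathcal E_1\times\mathcal E_2$, put $U_e=\{z:z\succeq e\}$. Let $R_e\subseteq U_e$ be the set of $z$ such that $e_j$ is the last point of $\mathcal E_j$ on $[o,z_j]$ for $j=1,2$. The regions $R_e$ partition $\T^2$. A design draws a plan exactly at the start and on entering a new region.

Define $\omega^e$ by $\omega^e_j(y)=\omega_j(y\wedge e_j)$. It contains the events on $[o,e_j]$ and no others, and it belongs to $\Omega$ by Assumption~\ref{asp:event}. At any point of $R_e$, both $e$ and $\omega^e$ are functions of the data observed so far. Also,
\begin{equation}\label{eq:region}
R_e\subseteq E(\omega,\omega^e).
\end{equation}

The design is as follows. \emph{On entering $R_e$ at $z$, draw the new plan from the conditional law under $Q_{\omega^e}$ of the remainder of the path, given that its first point in $U_e$ is $z$.} Conditional laws can be chosen jointly measurably in the conditioning value and the parameters \citep[Proposition~7.27]{BS}. Where the chosen version is not concentrated on plans from $z$, use the plan that ends at $z$. This rule uses only the current point and the observed data.

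It remains to show that the design generates $G$. Fix $\omega$, write $Q=Q_\omega$, and let $\widetilde Q$ be the law of the whole path traced by the design. List $\mathcal E_1\times\mathcal E_2$ as $e^1,\dots,e^N$ in nondecreasing order of $|e|$. Put $D_0=\emptyset$ and $D_k=R_{e^1}\cup\dots\cup R_{e^k}$. The complement of $D_k$ is $\bigcup_{l>k}U_{e^l}$, so $D_k$ is an open lower set. We show by induction that
\begin{equation}\label{eq:induct}
\nu^{\widetilde Q}_{D_k}=\nu^Q_{D_k},\qquad k=0,\dots,N.
\end{equation}
For $k=0$, both sides are the point mass at the origin.

Let $k\ge1$, and write $e=e^k$, $R=R_e$ and $Q'=Q_{\omega^e}$. A path that visits $R$ has a first point in $R$, namely $\gamma^{D_{k-1}}$. This is also its first point in $U_e$, because $U_e$ is disjoint from $D_{k-1}$. For any law $S$ on plans from the origin, let $\Ent^S$ and $\Dep^S$ be the subprobability laws of $\gamma^{D_{k-1}}$ and $\gamma^{D_k}$ on the event that the path visits $R$. Outside that event the two points coincide. Hence
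\begin{equation}\label{eq:balance}
\Ent^S=\nu^S_{D_{k-1}}\big|_R,\qquad
\nu^S_{D_k}-\nu^S_{D_{k-1}}=\Dep^S-\Ent^S.
\end{equation}

We first compare $Q$ with $Q'$. Their fluxes agree on the open lower set $E=E(\omega,\omega^e)$, which contains $R$ by \eqref{eq:region}. Put $D=D_{k-1}\cap E$. A path that enters $R$ lies in $D$ until it does so, and thus $\Ent^S=\nu_D^S|_R$. The first part of Lemma~\ref{lem:exit} gives $\Ent^{Q'}=\Ent^Q$. The second part, applied to $D_k\setminus D_{k-1}=R$, and \eqref{eq:balance} then give $\Dep^{Q'}=\Dep^Q$.

We next compare $\widetilde Q$ with $Q'$. By the induction hypothesis, $\Ent^{\widetilde Q}=\Ent^Q=\Ent^{Q'}$. Given its entrance point, the design follows the conditional law of the remainder under $Q'$ until it leaves $R$ or stops. Therefore $\Dep^{\widetilde Q}=\Dep^{Q'}=\Dep^Q$, and \eqref{eq:balance} gives \eqref{eq:induct} for $k$.

Finally, $D_N=\T^2$. So \eqref{eq:induct} for $k=N$ says that the end point of the design has law $G(\cdot\mid\omega)$. \qed

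\section{Three or More Individuals: Proof of Theorem~\ref{thm:three}}\label{app:three}

\emph{The model.} We use additive secret sharing to control when information becomes available. Let $\mathcal X=\{1,\dots,m\}^d$, viewed as a set of nonzero elements of the group $H=\mathbb Z_{m+1}^d$. For each $x\in\mathcal X$, individual $j$ has an arbitrary \emph{share} $\xi_j(x)\in H$, which is revealed at time $x_j$. That is,
\[
\omega_j(t)=\bigl(\xi_j(x)\,I\{x_j\le t\}\bigr)_{x\in\mathcal X}.
\]
Assumption~\ref{asp:event} holds, and the \emph{message} $M(x)=\sum_j\xi_j(x)$ is $x$-determined.

\emph{The mechanism.} Say that $x$ \emph{matches} $c\in\mathcal X$ if the two vectors agree in at least $h$ coordinates. Let $M_c(x)=c$ if $x$ matches $c$, and $M_c(x)=0$ otherwise. Put
\[
F_c=\{\omega:M(x)=M_c(x)\text{ for all }x\in\mathcal X\text{ with }x\le c\}.
\]
Membership of $F_c$ is $c$-determined. The sets $F_c$ are disjoint. Indeed, for $c\ne c'$ the coordinatewise minimum $x$ matches one of them, say $c$, and then $M_c(x)=c$ while $M_{c'}(x)\in\{0,c'\}$.

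Let $G$ set $Z=c$ on $F_c$, and $Z=(m,\dots,m)$ outside $\bigcup_cF_c$. If $\omega'\sim_{Z(\omega)}\omega$, then $Z(\omega')=Z(\omega)$. Hence $G$ satisfies CAR.

Let $P_c$ be the uniform law on shares subject to $M\equiv M_c$, and let $P_0$ be the uniform law subject to $M\equiv0$. Put $P=m^{-d}\sum_{c\in\mathcal X}P_c$. Each $P_c$ is concentrated on $F_c$.

\emph{The bound for protocols.} Suppose that a grid position $y\le c$ does not match $c$. Then no $x\le y$ matches $c$, and the shares read at $y$ have the same law under $P_c$ and $P_0$. To see this, note that shares for different $x$ are independent. For $x\le y$, the $d$ shares are uniform with sum zero under both laws. For any other $x$, at most $d-1$ shares have been read, and these are independent and uniform.

A run that stops at $c$ has a unique initial sequence of positions that ends at its first match with $c$, and all these positions are at most $c$. The probability of beginning with a given sequence is determined by the data at its penultimate position. It is therefore the same under $P_c$ and $P_0$. Summing over these sequences gives
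\[
P_c(\text{stop at }c)\le P_0(\text{some position visited matches }c).
\]
A run visits at most $dm$ positions other than the origin, which matches no $c$. Each position matches at most $\binom dh m^{d-h}$ values of $c$. Thus every protocol satisfies
\begin{equation}\label{eq:eps}
m^{-d}\sum_{c\in\mathcal X}P_c(\text{stop at }c)\le d\binom dh m^{1-h}=\epsilon.
\end{equation}
If the protocol generates $G$ with retention $p$, each probability in the sum is at least $p$. This proves (a).

\emph{The bound for designs.} Events occur only at integer times in this model. A protocol can therefore simulate a sequential design by reading $(k-1,k]$ for individual $j$ when clock $j$ reaches $k$, taking simultaneous arrivals in a fixed order. If the design ends at $c\in\mathcal X$, the protocol stops at $c$. So \eqref{eq:eps} also holds for designs.

Let $\alpha$ range over the observations that $G$ produces on $\bigcup_cF_c$. Let $c(\alpha)$ be the value of $Z$ in $\alpha$, and let $\Omega_\alpha$ be the set of full data values compatible with $\alpha$. The sets $\Omega_\alpha$ are disjoint. Under $(P,G)$ the observation $\alpha$ has probability $P(\Omega_\alpha)$, and these probabilities sum to one.

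For a given design, the probability $s(\alpha)$ of ending at $c(\alpha)$ is constant on $\Omega_\alpha$, and \eqref{eq:eps} says that $\sum_\alpha P(\Omega_\alpha)s(\alpha)\le\epsilon$. Under this design and any full data law $P'$, the observation $\alpha$ has probability $P'(\Omega_\alpha)s(\alpha)$. One minus the total variation distance between the two observed data laws is therefore
\begin{align*}
\sum_\alpha\min\{P(\Omega_\alpha),\,P'(\Omega_\alpha)s(\alpha)\}
&\le\sum_\alpha\{P(\Omega_\alpha)s(\alpha)P'(\Omega_\alpha)\}^{1/2}\\
&\le\Bigl\{\sum_\alpha P(\Omega_\alpha)s(\alpha)\Bigr\}^{1/2}\Bigl\{\sum_\alpha P'(\Omega_\alpha)\Bigr\}^{1/2}\le\sqrt\epsilon.
\end{align*}
This proves (b). \qed

\end{document}
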